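# Strong convergence without semi-compactness for the multiple-sets split equality problem: an exact criterion in the closed-range case

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple-sets split equality problem (MSSEP) asks for $x\in\bigcap_{j=1}^N C_j$ and $y\in\bigcap_{j=1}^N Q_j$ with $Ax=By$, where $A,B$ are bounded linear operators between Hilbert spaces. Here the sets are the fixed point sets of quasi-nonexpansive multi-valued mappings that are single-valued at their fixed points. For demi-closed mappings, the algorithm of Wu, Chen and Shi converges weakly, and it converges strongly under a semi-compactness assumption. Assuming that $\operatorname{ran}A+\operatorname{ran}B$ is closed, as it is for every split feasibility problem, we determine exactly when semi-compactness can be omitted. For any prescribed closed convex sets with a nonempty solution set, the algorithm converges strongly for all such mappings if and only if the affine hull of the solution set has finite codimension in $\{(x,y):Ax=By\}$. No interior point or constraint qualification is needed. More generally, we characterize the bounded linear images of the iterates that always converge in norm. Necessity holds for arbitrary $A,B$, already for nonexpansive mappings with compact convex values. Sufficiency can fail if the range is not closed.

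**Keywords:** split equality problem; multi-valued mappings; strong convergence; Fejér monotonicity

## 1 Introduction and preliminaries

All Hilbert spaces below are real. For a Hilbert space $X$, we write $\mathbb B$ for its closed unit ball, $P_D$ for the projection onto a closed convex set $D$, and $CB(X)$ for the family of nonempty closed bounded subsets, with the Hausdorff metric $\tilde H$.

**Definition 1.1** Let $R:X\to CB(X)$ and $\operatorname{Fix}R=\{p:p\in Rp\}$. We call $R$

1. *nonexpansive* if $\tilde H(Rx,Ry)\le\|x-y\|$ for all $x,y$, and *quasi-nonexpansive* if $\operatorname{Fix}R\neq\emptyset$ and this holds whenever $y\in\operatorname{Fix}R$;
2. *admissible* if it is quasi-nonexpansive and $Rp=\{p\}$ for all $p\in\operatorname{Fix}R$;
3. *demi-closed* (respectively, *closed*) if $d(x_n,Rx_n)\to0$ and $x_n\rightharpoonup x$ (respectively, $x_n\to x$) imply $x\in Rx$;
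4. *semi-compact* if every bounded sequence with $d(x_n,Rx_n)\to0$ has a strongly convergent subsequence.

If $R$ is admissible, then $\|v-p\|\le\|x-p\|$ for all $v\in Rx$ and $p\in\operatorname{Fix}R$, and $\operatorname{Fix}R$ is closed and convex.

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between Hilbert spaces. Let $R_i^j:H_i\to CB(H_i)$, $i=1,2$, $j=1,\dots,N$, be admissible, with $C_j=\operatorname{Fix}R_1^j$ and $Q_j=\operatorname{Fix}R_2^j$. The MSSEP is to find
$$x\in\bigcap_{j=1}^NC_j,\qquad y\in\bigcap_{j=1}^NQ_j,\qquad Ax=By.\tag{1.1}$$
For $N=1$ this is Moudafi's split equality problem (SEP) [1]. For $B=I$ it is the multiple-sets split feasibility problem (MSSFP) [2, 3]. Put
$$H=H_1\times H_2,\qquad G(x,y)=Ax-By,\qquad L=\ker G,$$
and let $\pi_i:H\to H_i$ be the coordinate maps. The solution set $\Gamma\subseteq L$ of (1.1) is always assumed to be nonempty.

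Wu, Chen and Shi [4] introduced a projection-free method for (1.1), recalled below as Algorithm 2.1. They obtained weak convergence for demi-closed mappings, and strong convergence if some pair $R_1^j,R_2^j$ is also semi-compact [4, Theorems 2.3 and 3.4]. The condition $Rp=\{p\}$ is implicit in their proofs and cannot be dropped. Indeed, take $A=B=I$ on $\mathbb R$ and mappings with constant value $[-1,1]$. Selecting $(1,1)$ and $(-1,-1)$ alternately gives a divergent sequence.

Semi-compactness is restrictive: in infinite dimensions even the identity lacks it. Its removal from related theorems is raised as a problem in [5]. One known remedy is to change the algorithm. Halpern and viscosity terms force strong convergence [6], even for infinite families of multi-valued demicontractive mappings [7], and shrinking projections do so for mappings that are only closed [8]. For iterations without such modifications, the standard sufficient conditions are bounded regularity of the mappings and sets [9, 10], or an interior point of the solution set [11, Proposition 5.10]. Related results on cones and relative interiors are in [12, 13]. The examples of Genel and Lindenstrauss [14] and Hundal [15] show that some condition is needed.

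Our aim is to find the exact condition on the sets for the algorithm of [4]. When $\operatorname{ran}G=\operatorname{ran}A+\operatorname{ran}B$ is closed, it is
$$\dim\bigl(L/\operatorname{span}(\Gamma-\Gamma)\bigr)<\infty,\tag{1.2}$$
where the span is algebraic, with no closure taken. We prove the following.

* If $\operatorname{ran}G$ is closed and (1.2) holds, the algorithm converges strongly for all closed admissible mappings. Neither semi-compactness nor demi-closedness is needed (Theorem 2.4).
* If (1.2) fails, then for any $A,B$ there are admissible demi-closed nonexpansive mappings, with compact convex values and *the same sets* $C_j,Q_j$, for which strong convergence fails (Theorem 3.5).
* For demi-closed admissible mappings and any $A,B$, the weak convergence is uniform against bounded subsets of $\Gamma$ (Theorem 2.3). If $\operatorname{ran}G$ is closed, this determines exactly which linear images of the iterates always converge in norm (Theorem 3.5).

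To our knowledge, the criterion is new even for the Mann iteration of one single-valued nonexpansive mapping (Corollary 4.2). It concerns all mappings with given fixed point sets. Particular mappings may still give strong convergence when (1.2) fails.

The proofs use one further definition and two elementary lemmas.

**Definition 1.2** Let $F\subseteq X$ be nonempty, closed and convex. A sequence $\{e_k\}\subseteq X$ is *$F$-thin* if $e_k\rightharpoonup0$ and $\langle e_k,q\rangle\to0$ uniformly for $q$ in each bounded subset of $F$.

This notion is unchanged when $F$ is translated. If $0\in F$, then by convexity the second requirement means that $|e_k|_F\to0$, where
$$|w|_F=\sup\{|\langle w,q\rangle|:q\in F\cap\mathbb B\}.$$

**Lemma 1.3** *Let $F\subseteq X$ be closed and convex, with $0\in F$. Then $\operatorname{span}F$ has finite codimension if and only if every $F$-thin sequence tends to $0$ in norm. In that case, every bounded sequence that is Cauchy for $|\cdot|_F$ has a strongly convergent subsequence.*

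*Proof* The set $D=(F\cap\mathbb B)-(F\cap\mathbb B)$ is weakly compact, convex and symmetric, and $\operatorname{span}F=\bigcup_n nD$.

Suppose $X=\operatorname{span}F+Y$ with $\dim Y<\infty$. By Baire's theorem, $D+(Y\cap\mathbb B)$ contains a ball about $0$. Hence $\|w\|\le c(|w|_F+\|P_Yw\|)$ for some $c$ and all $w$. Both assertions about sequences follow.

Conversely, suppose every $F$-thin sequence tends to $0$ in norm. Then $\|w\|\le c|w|_F$ on $Y^\perp$ for some $c$ and some finite-dimensional $Y$. Otherwise we could choose inductively an orthonormal sequence with $|e_k|_F<1/k$. By separation, the weakly compact convex set $P_{Y^\perp}D$ contains a ball of $Y^\perp$ about $0$. Thus $X=\operatorname{span}F+Y$. □

We norm the continuous affine functions on $X$ by $\|\ell\|=\|\nabla\ell\|+|\ell(0)|$. Let $F^\#$ be the closed convex cone of those that are nonnegative on $F$. Part (i) of the next lemma is standard.

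**Lemma 1.4** *Let $F,F_1,\dots,F_m\subseteq X$ be closed convex sets containing $0$.*

(i) *$(\bigcap_iF_i)^\#$ is the closure of $\sum_iF_i^\#$.*

(ii) *If $Z$ is a closed subspace, every continuous affine function on $Z$ that is nonnegative on $F\cap Z$ is a limit of restrictions to $Z$ of members of $F^\#$.*

(iii) *If $\eta>0$ and $|t|_F\le\eta$, there is $b$ with $\|b-t\|\le2\eta$ and $\langle b,\cdot\rangle+2\eta\in F^\#$.*

*Proof* The cone $F^\#$ is dual to the closed cone
$$\{(sq,s):s>0,\ q\in F\}\cup(\operatorname{rec}F\times\{0\}),$$
where $\operatorname{rec}F$ is the recession cone. This construction commutes with intersections of sets containing $0$, so the bipolar theorem gives (i).

For (ii), extend the function to $X$ and apply (i) to $F$ and $Z$. Members of $Z^\#$ restrict to nonnegative constants on $Z$, and these can be absorbed into $F^\#$.

For (iii), note that $\langle t,\cdot\rangle+\eta\in(F\cap\mathbb B)^\#$. Approximate it within $\eta/2$ by $\ell+\ell'$ with $\ell\in F^\#$ and $\ell'\in\mathbb B^\#$. Then $\ell(0),\ell'(0)\in[0,3\eta/2]$ and $\|\nabla\ell'\|\le\ell'(0)$. Take $b=\nabla\ell$. □

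## 2 Iterative algorithm for MSSEP

This section contains the convergence results. Fix $\gamma>0$ with $\gamma\|G\|^2<2$, and fix $\alpha_n\in(0,1)$ with $0<\liminf\alpha_n\le\limsup\alpha_n<1$. Put $T=I-\gamma G^*G$ and $R^j(x,y)=R_1^jx\times R_2^jy$. The operator $T$ is self-adjoint with spectrum in $(-1,1]$ and fixed space $L$. Hence $T^n\to P_L$ pointwise.

**Algorithm 2.1** [4] Choose $w_0\in H$, let $j(n)=(n\bmod N)+1$, and generate $w_n=(x_n,y_n)$ by
$$u_n=Tw_n,\qquad v_n\in R^{j(n)}u_n,\qquad w_{n+1}=\alpha_nu_n+(1-\alpha_n)v_n.\tag{2.1}$$

The selections $v_n$ are arbitrary. Translation by a point of $\Gamma$ commutes with $T$, so **in all proofs we assume that $0\in\Gamma$.**

**Lemma 2.2** *Let $\{w_n\}$ satisfy (2.1) with admissible mappings and any indices $j(n)$. Then $\{w_n\}$ is bounded, and $Gw_n$, $u_n-w_n$, $u_n-v_n$ and $w_{n+1}-w_n$ tend to $0$. For every weak cluster point $z$ of $\{w_n\}$, we have $\langle w_n-z,q\rangle\to0$ uniformly for $q$ in bounded subsets of $\Gamma$.*

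*Proof* Let $q\in L\cap(C_{j(n)}\times Q_{j(n)})$. Then $Gq=0$ and $\|v_n-q\|\le\|u_n-q\|$. Expanding squares as in [4] gives
$$\|w_{n+1}-q\|^2\le\|w_n-q\|^2-\gamma(2-\gamma\|G\|^2)\|Gw_n\|^2-\alpha_n(1-\alpha_n)\|u_n-v_n\|^2.\tag{2.2}$$
Taking $q=0$ and summing proves the first assertions. It also shows that $c=\lim\|w_n\|^2$ exists.

By (2.2), the weakly continuous functions $q\mapsto\|w_n\|^2-2\langle w_n,q\rangle$ decrease with $n$ on the weakly compact set $\Gamma\cap\mathbb B$. Their pointwise limit, computed along a subsequence converging weakly to $z$, is $c-2\langle z,q\rangle$. This limit is weakly continuous, so Dini's theorem makes the convergence uniform. Thus $|w_n-z|_\Gamma\to0$. □

**Theorem 2.3** *If the mappings are admissible and demi-closed, every sequence generated by Algorithm 2.1 converges weakly to some $p\in\Gamma$, and $\{w_n-p\}$ is $\Gamma$-thin.*

*Proof* Let $w_{n_k}\rightharpoonup z$. Then $Gz=0$. Given $j$, choose $m_k\in[n_k,n_k+N)$ with $j(m_k)=j$. By Lemma 2.2, $u_{m_k}\rightharpoonup z$ and $u_{m_k}-v_{m_k}\to0$. Demi-closedness gives $z\in C_j\times Q_j$. Hence $z\in\Gamma$.

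By Lemma 2.2, the difference of two weak cluster points is orthogonal to $\Gamma$. It also lies in $\operatorname{span}\Gamma$, so it vanishes. This proves weak convergence, and Lemma 2.2 gives thinness. □

**Theorem 2.4** *Let the mappings be admissible and closed. Let $\{w_n\}$ satisfy (2.1), where $\{j(n)\}$ is any sequence taking each of the values $1,\dots,N$ infinitely often. Then $\{w_n\}$ converges strongly to a point of $\Gamma$ in each of the following cases:*

(i) *$\operatorname{ran}G$ is closed and (1.2) holds;*

(ii) *some $R_1^j$ is semi-compact, and $\pi_2\operatorname{span}(\Gamma-\Gamma)+\operatorname{ran}B^*$ has finite codimension in $H_2$;*

(iii) *for some $j$, both $R_1^j$ and $R_2^j$ are semi-compact.*

Case (iii) contains the strong convergence statements of [4].

*Proof* We first find a strong cluster point. By Lemma 2.2, $\{w_n\}$ is Cauchy for $|\cdot|_\Gamma$.

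In case (i), $Gw_n\to0$ implies $w_n-P_Lw_n\to0$. Apply Lemma 1.3 to $\{P_Lw_n\}$ in $X=L$.

In case (ii), semi-compactness and Lemma 2.2 give a subsequence along which $x_n$ converges. Along it, $By_n=Ax_n-Gw_n$ converges and $(0,y_n)$ is Cauchy for $|\cdot|_\Gamma$. So $y_n$ is Cauchy along it for $|\cdot|_F$, where $F=\pi_2(\Gamma\cap\mathbb B)+B^*\mathbb B$. This set is weakly compact and convex, and its span has finite codimension in $H_2$. Apply Lemma 1.3 again.

In case (iii), apply semi-compactness to both components of $u_n$ along the indices with $j(n)=j$.

Now let $w_{n_k}\to z$, so that $z\in L$. We finish with an argument familiar from finite dimensions (compare [16]). Suppose $z\notin\Gamma$, and let $m_k\ge n_k$ be the first index with $z\notin C_{j(m_k)}\times Q_{j(m_k)}$. By (2.2), $\|w_{m_k}-z\|\le\|w_{n_k}-z\|$, so $u_{m_k}\to z$. Pass to a subsequence on which $j(m_k)=j$ is constant. Closedness gives $z\in C_j\times Q_j$, a contradiction. Thus $z\in\Gamma$, and (2.2) yields $w_n\to z$. □

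## 3 Exact criterion for MSSEP

We now prove the converse. The difficulty is that each mapping must respect its whole fixed point set, which may be much larger than $\Gamma$ suggests. For example, $\ell^2_+$ and $-\ell^2_+$ both span $\ell^2$, while their intersection is $\{0\}$. Several mappings may therefore have to cooperate, and the next definition describes how.

In Definition 3.1 and Lemmas 3.2 and 3.3, $F_1,\dots,F_m$ are closed convex sets containing $0$ in a Hilbert space $X$, and $K$ is a bounded linear operator from $X$ into a normed space.

**Definition 3.1** A *link* for $F_1,\dots,F_m$ is a triple $(z,z',d)\in X^3$ for which there are $J\subseteq\{1,\dots,m\}$ and $\ell_i\in F_i^\#$, $i\in J$, such that
$$d=\sum_{i\in J}\nabla\ell_i,\qquad \ell_i(z)<0,\quad\ell_i(z')<0\quad(i\in J).$$
A *$K$-chain* is a sequence of links $(z_k,z_k',d_k)$, $k\ge1$, such that $z_k\rightharpoonup0$, $\|Kz_k\|\not\to0$, and
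$$\sum_k\bigl(\|z_k'-z_k-d_k\|+\|z_{k+1}-z_k'\|\bigr)<\infty.$$

The basic chain follows a spiral of the kind used in [14, 15].

**Lemma 3.2** *Suppose one of the sets, $F$, has an $F$-thin sequence $\{e_s\}$ with $\|Ke_s\|\not\to0$. Then there is a $K$-chain whose $k$th link uses a single function $\ell_k\in F^\#$, and*
$$\inf\{\ell_k(z):z\in[z_l,z_l'],\ l>k\}>0\quad\text{for every }k.\tag{3.1}$$

*Proof* For $s\ge1$, put
$$\varphi_s=\pi/2^{s+1},\qquad r=\prod_{s\ge1}(\cos\varphi_s)^{2^s}>0,\qquad\eta_s=r4^{-s}/6.$$
A normalized weakly null sequence has a subsequence that differs from an orthonormal sequence by a norm-null sequence. We may therefore assume that $\{e_s\}$ is orthonormal, $\inf\|Ke_s\|>0$, and $|e_s|_F\le\eta_s/2$.

Enumerate the pairs $(s,h)$, $1\le h\le2^s$, lexicographically by $k=1,2,\dots$, and set
$$\xi_k=\cos(h\varphi_s)e_s+\sin(h\varphi_s)e_{s+1},\qquad t_k=-\sin(h\varphi_s)e_s+\cos(h\varphi_s)e_{s+1}.$$
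Define
$$\zeta_0=e_1,\qquad\zeta_k=\langle\zeta_{k-1},\xi_k\rangle\xi_k.\tag{3.2}$$
Then $\|\zeta_k\|\downarrow r$ and $\zeta_k\rightharpoonup0$. Also $\|K\zeta_k\|\not\to0$, since $\xi_k=e_{s+1}$ when $h=2^s$. Direct calculation gives
$$\zeta_k-\zeta_{k-1}=\mu_kt_k,\qquad\langle t_k,\zeta_k\rangle=0,\qquad\langle t_k,\zeta_l\rangle\ge0\quad(l\ge k),$$
where $1\ge\mu_k=\|\zeta_{k-1}\|\sin\varphi_s\ge r2^{-s}\ge6\eta_s$.

Since $|t_k|_F\le\eta_s$, Lemma 1.4(iii) provides $b_k$ with $\|b_k-t_k\|\le2\eta_s$ and $\ell_k:=\mu_k(\langle b_k,\cdot\rangle+3\eta_s)\in F^\#$. Put
$$z_k=\zeta_{k-1},\qquad z_k'=\zeta_k-6\eta_st_k,\qquad d_k=\mu_kb_k.$$
The segment $[z_k,z_k']$ lies in $[\zeta_{k-1},\zeta_k]\subseteq\mathbb B$. On it $\ell_k\le-\mu_k\eta_s$, while on all later segments $\ell_k\ge\mu_k\eta_s$. Finally,
$$\|z_k'-z_k-d_k\|+\|z_{k+1}-z_k'\|\le14\eta_s,$$
and $\sum_s2^s\eta_s<\infty$. □

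The next lemma is the main step. Its passage to a subspace resembles facial reduction [17].

**Lemma 3.3** *Let $F=\bigcap_{i=1}^mF_i$. If there is an $F$-thin sequence $\{e_k\}$ with $\|Ke_k\|\not\to0$, then $F_1,\dots,F_m$ have a $K$-chain.*

*Proof* We use induction on $m$, for all Hilbert spaces at once. We may assume that $\inf\|Ke_k\|>0$. Call a nonempty set $J\subseteq\{1,\dots,m\}$ *degenerate* if there are $h_i^k\in F_i^\#$, $i\in J$, with
$$\max_{i\in J}\|\nabla h_i^k\|=1,\qquad\sum_{i\in J}h_i^k\to0.\tag{3.3}$$
A singleton is never degenerate, so Case 1 includes $m=1$.

*Case 1: no set is degenerate.* Then there is $\kappa$ such that
$$\max_i\|\nabla\ell_i\|\le\kappa\Bigl\|\sum_i\ell_i\Bigr\|\qquad\text{for all }\ell_i\in F_i^\#.\tag{3.4}$$
By Lemma 1.4(iii) and (i), there are $\ell_i^{k,\pm}\in F_i^\#$ with $\sum_i\ell_i^{k,\pm}\mp\langle e_k,\cdot\rangle\to0$. Their values at $0$ are nonnegative and hence tend to $0$. By (3.4), the vectors $a_i^k=\nabla\ell_i^{k,+}$ are bounded, and $a_i^k+\nabla\ell_i^{k,-}\to0$. For $q\in F_i\cap\mathbb B$,
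$$-\ell_i^{k,+}(0)\le\langle a_i^k,q\rangle\le\ell_i^{k,-}(0)+\|a_i^k+\nabla\ell_i^{k,-}\|.$$
Thus $|a_i^k|_{F_i}\to0$.

Pass to a subsequence with $a_i^k\rightharpoonup a_i$ for all $i$. Then $|a_i|_{F_i}=0$ and $\sum_ia_i=0$. So $\{a_i^k-a_i\}_k$ is $F_i$-thin, and $\sum_i(a_i^k-a_i)-e_k\to0$. For some $i$ we must have $\|K(a_i^k-a_i)\|\not\to0$, and Lemma 3.2 applies.

*Case 2: some set is degenerate.* Take a minimal degenerate $J$, with functions as in (3.3), and write $c_i^k=\nabla h_i^k$. After passing to a subsequence, $c_i^k\rightharpoonup c_i$ for $i\in J$, and $\|c_{i_0}^k\|=1$ for a fixed $i_0\in J$.

We claim that the Gram matrices of $(c_i^k)_{i\in J\setminus\{i_0\}}$ have uniformly bounded inverses for large $k$. Otherwise, along a subsequence, $\sum_{i\in J}\tau_ic_i^k\to0$ for some $\tau_i\in[-1,1]$ with $\tau_{i_0}=0$ and $\max_i\tau_i=1$. The functions $(1-\tau_i)h_i^k\in F_i^\#$ then have sum tending to $0$. One of them vanishes, and the one indexed by $i_0$ has a unit gradient. After normalization, this contradicts the minimality of $J$.

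Since $h_i^k(0)\ge0$, (3.3) gives $h_i^k(0)\to0$. Hence $\langle c_i,\cdot\rangle\in F_i^\#$, and $\sum_{i\in J}c_i=0$. Put
$$W=\operatorname{span}\{c_i:i\in J\},\qquad Z=W^\perp,\qquad F_J=\bigcap_{i\in J}F_i.$$
Then $F_J\subseteq Z$. The family in $Z$ consisting of $F_J$ and the sets $F_i\cap Z$, $i\notin J$, has fewer than $m$ members and has intersection $F$. Since $P_We_k\to0$, the induction hypothesis applies with $\{P_Ze_k\}$ and gives a $K$-chain for this family.

It suffices to show that each link $(z,z',d)$ for the smaller family is a norm limit of links for the original family. We can then approximate the $k$th link of the chain within $2^{-k}$.

By Lemma 1.4(ii), replace the functions that the link uses for the sets $F_i\cap Z$, $i\notin J$, by members of $F_i^\#$ whose restrictions to $Z$ are arbitrarily close to them. The new functions are negative near $z$ and $z'$. Fix them, and let $\omega$ be the $W$-component of the sum of their gradients. We use the sets indexed by $J$ to cancel $\omega$.

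Suppose first that the link does not use $F_J$. Since $\sum c_i=0$, the convex cone generated by the $c_i$ is $W$. By Carathéodory's theorem, $-\omega=\sum_{i\in J'}\theta_ic_i$, where $\theta_i>0$ and the $c_i$, $i\in J'\subseteq J$, are linearly independent. Choose an arbitrarily small $v$ with $\langle c_i,v\rangle<0$ for all $i\in J'$. Adding the functions $\theta_i\langle c_i,\cdot\rangle$ gives the required link, with endpoints $z+v$ and $z'+v$.

Suppose next that the link uses a function $\ell_J$ for $F_J$. The function $\ell_J\circ P_Z-\langle\omega,\cdot\rangle$ is nonnegative on $F_J$ and negative at $z,z'$. By Lemma 1.4(i), approximate it arbitrarily well by $\ell=\sum_{i\in J}\ell_i$, with $\ell_i\in F_i^\#$ and $\ell(z),\ell(z')<0$. Choose $\Lambda_k\to\infty$ with $\Lambda_k\sum_{i\in J}h_i^k\to0$, and put
$$\ell_i^k=\ell_i+\Lambda_kh_i^k\in F_i^\#,\qquad\text{so that}\quad\sum_{i\in J}\ell_i^k\to\ell.$$
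Consider the following linear equations for $v$:
$$\ell_i^k(z+v)=\ell(z)/|J|,\qquad i\in J\setminus\{i_0\}.$$
Divided by $\Lambda_k$, they read
$$\bigl\langle c_i^k+\Lambda_k^{-1}\nabla\ell_i,\,v\bigr\rangle=\Lambda_k^{-1}\bigl(\ell(z)/|J|-\ell_i(z)\bigr)-h_i^k(z).$$
The right sides tend to $-\langle c_i,z\rangle=0$. By the claim on Gram matrices, there are solutions $v^k\to0$ for large $k$. Subtracting these equations from $\sum_{i\in J}\ell_i^k(z+v^k)\to\ell(z)$ gives
$$\ell_{i_0}^k(z+v^k)\to\ell(z)/|J|<0.$$
So, for large $k$, all the functions $\ell_i^k$ are negative at $z+v^k$. The same argument applies at $z'$ with the same functions. Together with the fixed functions for $i\notin J$, they give links arbitrarily close to $(z,z',d)$. □

We now turn a chain into a run of the algorithm. The $2N$ sets $L\cap(C_j\times H_2)$ and $L\cap(H_1\times Q_j)$ will be called the *traces*. Their intersection is $\Gamma$.

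**Lemma 3.4** *Let $C_j,Q_j$ be closed convex sets with $0\in\Gamma$, and let $K$ be a bounded linear operator from $H$ into a normed space. Suppose the traces have a $K$-chain in $L$. Then there are admissible demi-closed nonexpansive mappings, with compact convex values and fixed point sets $C_j,Q_j$, and a sequence generated by Algorithm 2.1 for which $\{Kw_n\}$ does not converge in norm.*

*If the chain is as in Lemma 3.2 and $\alpha_n$ is constant, the mappings can be taken single-valued and firmly nonexpansive.*

*Proof* Write $D_{1j}=C_j$ and $D_{2j}=Q_j$, and put
$$\lambda=\inf_n(1-\alpha_n)>0,\qquad\delta=\limsup\|Kz_k\|>0,\qquad\varepsilon=\delta/(9\|K\|).$$

*Step 1: extending the affine functions.* An affine function that is nonnegative on $\pi_i^{-1}(D_{ij})$ depends only on the $i$th coordinate. By Lemma 1.4(ii), after summable changes in the $d_k$, we may therefore assume that the $k$th link uses the restrictions to $L$ of functions $\ell_{ijk}\circ\pi_i$ with $\ell_{ijk}\in D_{ij}^\#$. Let $a_{ijk}=\nabla\ell_{ijk}$, with $a_{ijk}=0$ if the pair $(i,j)$ is not used. Put
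$$a_{jk}=(a_{1jk},a_{2jk}),\qquad\rho_k=z_k'-z_k-P_L\sum_ja_{jk}\in L.$$
After discarding finitely many links,
$$\sum_k\bigl(\|\rho_k\|+\|z_{k+1}-z_k'\|\bigr)<\varepsilon.\tag{3.5}$$
Choose $\sigma_k>0$ and $0<r_k\le\varepsilon2^{-k}$ so that every function used in the $k$th link is at most $-\sigma_k$ within distance $r_k$ of $[z_k,z_k']$ in $H$.

For a positive integer $M_k$, define
$$g_{ijk}(x)=\frac1{\lambda M_k}\min\Bigl\{1,\frac{\max\{-\ell_{ijk}(x),0\}}{\sigma_k}\Bigr\}a_{ijk},$$
with $g_{ijk}=0$ for unused pairs. Then $g_{ijk}=-\nabla f_{ijk}$ for a nonnegative convex function $f_{ijk}$ that vanishes on $D_{ij}$. We require $M_k$ to be so large that the supremum norm and the Lipschitz constant of each $g_{ijk}$ are at most $2^{-k-1}$.

*Step 2: an approximate orbit.* Let $n_1=0$ and $n_{k+1}=n_k+NM_k$. Start the $k$th block at $\hat w_{n_k}=z_k$. For $n_k\le n<n_{k+1}$, put
$$\hat u_n=T\hat w_n,\qquad\hat w_n^+=\hat u_n+M_k^{-1}\bigl(a_{j(n)k}+\rho_k/N\bigr),$$
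and let $\hat w_{n+1}=\hat w_n^+$ unless $n+1=n_{k+1}$.

After $h$ complete cycles of this block, the $L$-component is $z_k+(h/M_k)(z_k'-z_k)$. Within a cycle it varies by $O(1/M_k)$. Throughout the block, the $L^\perp$-component has norm at most
$$\frac1{M_k}\sum_{s=0}^{NM_k-1}\sum_{j=1}^N\|T^s(I-P_L)a_{jk}\|.$$
This tends to $0$ as $M_k\to\infty$, because $T^s\to P_L$ pointwise. Choose $M_k$ so large that every $\hat u_n$ in the block is within $r_k$ of $[z_k,z_k']$, and the last $\hat w_n^+$ is within $r_k$ of $z_k'$. Then $\hat u_n\rightharpoonup0$, and
$$g_{ijk}(\pi_i\hat u_n)=a_{ijk}/(\lambda M_k)\qquad(n_k\le n<n_{k+1}).\tag{3.6}$$

*Step 3: the mappings.* Let $E_{ijk}$ be the closed convex hull of $D_{ij}\cup\{\pi_i\hat u_n:n\ge n_k\}$. Since $\pi_i\hat u_n\rightharpoonup0\in D_{ij}$, strict separation gives $\bigcap_kE_{ijk}=D_{ij}$. Choose $\varepsilon_k>0$ with
$$\sum_k\varepsilon_k\le\tfrac12,\qquad\sup_n\|\hat u_n\|\sum_k\varepsilon_kn_k<\varepsilon,$$
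and set
$$f_{ij0}=\tfrac12\sum_k\varepsilon_k\,d(\cdot,E_{ijk})^2,\qquad g_{ij0}=-\nabla f_{ij0}=\sum_k\varepsilon_k(P_{E_{ijk}}-I).$$
The function $f_{ij0}$ vanishes exactly on $D_{ij}$. The $k$th term of $g_{ij0}(\pi_i\hat u_n)$ vanishes for $n\ge n_k$, and its norm is always at most $\varepsilon_k\|\pi_i\hat u_n\|$. Hence
$$\sum_n\bigl\|\bigl(g_{1j(n)0}(\pi_1\hat u_n),\,g_{2j(n)0}(\pi_2\hat u_n)\bigr)\bigr\|<\varepsilon.\tag{3.7}$$

For $t=(t_k)_{k\ge1}\in[0,1]^{\mathbb N}$, define
$$U_{ij}^t=I+g_{ij0}+\sum_{k\ge1}t_kg_{ijk},\qquad R_i^jx=\{U_{ij}^tx:t\in[0,1]^{\mathbb N}\}.$$
The mapping $I-U_{ij}^t$ is $1$-Lipschitz. It is the gradient of the nonnegative convex function $f_{ij0}+\sum_kt_kf_{ijk}$, whose zero set is $D_{ij}$. By the Baillon-Haddad theorem, a $1$-Lipschitz gradient of a convex function is firmly nonexpansive [11, Corollary 18.17]. So $U_{ij}^t$ is firmly nonexpansive, with fixed point set $D_{ij}$.

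It follows that $R_i^j$ is nonexpansive and admissible, with $\operatorname{Fix}R_i^j=D_{ij}$. Its values are continuous affine images of $[0,1]^{\mathbb N}$, so they are compact and convex. The gradient inequality between $x$ and $0$ gives
$$f_{ij0}(x)\le\|x\|\,d(x,R_i^jx).$$
Since $f_{ij0}$ is weakly lower semicontinuous, $R_i^j$ is demi-closed.

*Step 4: the true orbit.* At step $n$ of block $k$, select $t_k=\lambda/(1-\alpha_n)$ and $t_l=0$ for $l\neq k$. Then (2.1) becomes $w_{n+1}=S_nw_n$, where
$$S_n=\bigl(\alpha_nI+(1-\alpha_n)(U_{1j(n)}^t\times U_{2j(n)}^t)\bigr)T$$
is nonexpansive. By (3.6), $S_n\hat w_n$ differs from $\hat w_n^+$ only by $\rho_k/(NM_k)$ and by $1-\alpha_n$ times the $n$th vector in (3.7). Passing to the next block adds an error of at most $r_k+\|z_{k+1}-z_k'\|$. Thus (3.5) and (3.7) give
$$\sum_n\|S_n\hat w_n-\hat w_{n+1}\|<3\varepsilon.$$
Start at $w_0=z_1$. Nonexpansiveness gives, in particular,
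$$\|w_{n_k}-z_k\|\le4\varepsilon\quad\text{for all }k.\tag{3.8}$$
If $Kw_n\to\chi$ in norm, then $\limsup\|Kz_k-\chi\|\le4\varepsilon\|K\|$. Since $Kz_k\rightharpoonup0$, also $\|\chi\|\le4\varepsilon\|K\|$. Hence $\delta\le8\varepsilon\|K\|<\delta$, a contradiction.

*Step 5: single-valued mappings.* Suppose the chain is as in Lemma 3.2 and $\alpha_n$ is constant, so that $\lambda/(1-\alpha_n)=1$. The segments lie in a bounded subset of $L$, so sufficiently close approximations in Step 1 preserve (3.1). Decrease $r_k$ so that the functions of all earlier links are nonnegative within $r_k$ of $[z_k,z_k']$. Since $n_k$ depends only on $M_1,\dots,M_{k-1}$, we can also choose $M_k$ so that $n_k\sup\|g_{ijk}\|\le\varepsilon2^{-k}$.

Now use the single mappings $U_{ij}^{(1,1,\dots)}$ at every step. On the approximate orbit in block $k$, the terms with $1\le l<k$ vanish. The terms with $l>k$, summed over all blocks, add at most $\varepsilon$ to the total error. So (3.8) still holds, with the same conclusion. □

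**Theorem 3.5** *Let $C_j\subseteq H_1$ and $Q_j\subseteq H_2$, $j=1,\dots,N$, be arbitrary closed convex sets with $\Gamma\neq\emptyset$. Fix $\gamma$ and $\{\alpha_n\}$ as in Section 2, and let $K$ be a bounded linear operator from $H$ into a normed space. Consider the following statements.*

(a) *$\|Ke_k\|\to0$ for every $\Gamma$-thin sequence $\{e_k\}\subseteq L$.*

(b) *For all admissible demi-closed mappings with fixed point sets $C_j,Q_j$, and every sequence generated by Algorithm 2.1, $\{Kw_n\}$ converges in norm.*

(c) *Statement (b) holds for those mappings that are also nonexpansive with compact convex values.*

*Then (b)$\Rightarrow$(c)$\Rightarrow$(a). If $\operatorname{ran}A+\operatorname{ran}B$ is closed, the three statements are equivalent. For $K=I$, statement (a) is equivalent to (1.2).*

*Proof* The implication (b)$\Rightarrow$(c) is immediate. If (a) fails, Lemma 3.3 gives a $K$-chain for the traces in $X=L$, and Lemma 3.4 shows that (c) fails.

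Assume (a), and let $\operatorname{ran}G$ be closed. By Theorem 2.3, $w_n\rightharpoonup p\in\Gamma$ and $\{P_Lw_n-p\}$ is a $\Gamma$-thin sequence in $L$. Since $Gw_n\to0$, we have $w_n-P_Lw_n\to0$. Hence $Kw_n\to Kp$, which proves (b).

The last assertion is Lemma 1.3 with $X=L$ and $F=\Gamma$. □

When $\operatorname{ran}G$ is closed, the choices $K=\pi_1$, $K=\pi_2$ and $K=A\pi_1$ give separate exact criteria for $\{x_n\}$, $\{y_n\}$ and $\{Ax_n\}$.

## 4 Consequences for MSSFP and SEP

We conclude with two special cases and two examples.

**Corollary 4.1** *Let $B=I$, let $A$ be any bounded linear operator, and let*
$$\Omega=\Bigl\{x\in\bigcap_jC_j:Ax\in\bigcap_jQ_j\Bigr\}\neq\emptyset.$$
*Algorithm 2.1 converges strongly for all admissible demi-closed mappings with fixed point sets $C_j,Q_j$, all initial points and all selections if and only if the affine hull of $\Omega$ has finite codimension in $H_1$.*

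*Proof* Here $G$ is surjective, and $x\mapsto(x,Ax)$ is a linear isomorphism of $H_1$ onto $L$ that maps $\Omega$ onto $\Gamma$. Apply Theorem 3.5. □

**Corollary 4.2** *Let $N=1$, let $\alpha_n=\alpha\in(0,1)$, and let $\operatorname{ran}G$ be closed. Suppose the cone generated by $A(C_1)-B(Q_1)$ is a linear subspace. Then (1.2) holds if and only if Algorithm 2.1 converges strongly, from every initial point, for all single-valued nonexpansive mappings with fixed point sets $C_1,Q_1$.*

*In particular, let $F$ be a nonempty closed convex subset of a Hilbert space $X$. The iteration $x_{n+1}=\alpha x_n+(1-\alpha)Ux_n$ converges strongly for every $x_0$ and every nonexpansive $U:X\to X$ with $\operatorname{Fix}U=F$ if and only if the affine hull of $F$ has finite codimension in $X$.*

*Proof* Sufficiency follows from Theorem 2.4(i).

For necessity, let $S$ be the cone generated by $C_1\times Q_1$. Then $G(S)$ is a subspace, and $S\cap L$ is the cone generated by $\Gamma$. Let $w=s_1-s_2\in L$ with $s_1,s_2\in S$. Choose $s\in S$ with $Gs=-Gs_2$. Both $s_1+s$ and $s_2+s$ lie in $S\cap L$, so $w\in\operatorname{span}\Gamma$. Thus
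$$\operatorname{span}\Gamma=L\cap(\operatorname{span}C_1\times\operatorname{span}Q_1),$$
which contains the intersection of the spans of the two traces. If (1.2) fails, one of these spans has infinite codimension in $L$. Apply Lemmas 1.3, 3.2 and 3.4 with $K=I$.

For the last assertion, take $H_1=X$, $H_2=\{0\}$ and $A=B=0$. □

**Example 4.3** Let $H_1,H_2$ be $L^2$ spaces, let $B=I$, and let $A$ preserve nonnegativity. Suppose the problem is consistent and each $C_j,Q_j$ is stable under adding nonnegative functions, as happens for lower-bound constraints. Then $\Omega$ has the same property, so its affine hull is $H_1$. By Theorem 2.4(i), the algorithm converges strongly for all closed admissible mappings with these fixed point sets.

The conditions recalled in Section 1 can all fail in this situation. Take $A=B=I$ on $\ell^2$, with standard basis $\{e_k\}$, and let both mappings be
$$(Rx)_k=x_k+k^{-1}\max\{-x_k,0\}.$$
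Then $\operatorname{Fix}R=\ell^2_+$, so $\Gamma$ has empty interior even relative to $L$. The vectors $-e_k$ have residual $1/k$ and distance $1$ from $\operatorname{Fix}R$. Hence $R$ is neither semi-compact nor boundedly regular.

**Example 4.4** The closed-range assumption cannot be removed from the sufficiency statements. Let $H_1=H_3=\ell^2$, $H_2=\{0\}$, $N=1$, $\gamma=1$ and $\alpha_n=1/2$. Form the spiral (3.2) from the standard basis, so that $\|\zeta_n\|\ge r$. Each coordinate is nonzero in only finitely many $\zeta_n$. We can therefore choose a diagonal operator $A$ with diagonal entries in $(0,1)$ and $\sum_n\|A^2\zeta_n\|<r/3$.

Here $T=I-A^2$. Put $Rx=\|Tx\|\,\mathbb B$. This mapping is nonexpansive and admissible, with $\operatorname{Fix}R=\{0\}$. It is demi-closed because $A$ is injective and
$$\|Ax\|^2\le\|x\|^2-\|Tx\|^2\le2\|x\|\,d(x,Rx).$$
Since $\Gamma=L=\{0\}$, condition (1.2) holds.

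Start at $w_0=\zeta_0$ and select $v_n=(2P_{\mathbb R\xi_{n+1}}-I)Tu_n$. Then $w_{n+1}=S_nw_n$, where $S_n$ is linear, $\|S_n\|\le1$, and
$$\|S_n\zeta_n-\zeta_{n+1}\|\le\tfrac32\|A^2\zeta_n\|.$$
Thus $\|w_n-\zeta_n\|<r/2$, so $\|w_n\|>r/2$ for all $n$. By Theorem 2.3, $w_n\rightharpoonup0$, so the convergence is not strong.
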